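# How Much Stationarity Do Doubly Robust Proximal Synthetic Controls Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust proximal synthetic controls guard against a wrong outcome model by reweighting the pre-treatment periods. This protection requires a single parametric weight function to describe the shift of the unmeasured confounder over the whole post-treatment phase. We study how far that requirement can be relaxed when periods are independent, outcomes and supplemental proxies are bounded, and the weights are log-linear with $d$ coefficients. The $n$ post-treatment periods form known blocks of length $m$, and between blocks the coefficients may jump anywhere in a bounded box. If the donors regularly identify the coefficients, we obtain a doubly robust estimator of the time-averaged effect with error $O_p(n^{-1/2}+e^{-cm})$.

If, in addition, both proxies take finitely many values and the supplemental proxy is integer-valued, a lower bound yields a dichotomy. Either there is a finite block length at which the problem passes from having no uniformly consistent estimator to having a root-$n$ one, or blocks of order $\log n$ are necessary and sufficient for the root-$n$ rate. For almost every law with a binary outcome and a supplemental proxy on $\{0,\dots,k\}^d$, $kd\ge3$, the first case occurs exactly when the donors take at least $2d+2$ values. For $d=1$ we find the generic critical length exactly.

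## 1 Introduction

### 1.1 Background

Synthetic control methods estimate the effect of an intervention on one unit by predicting its untreated outcomes from control units (Abadie et al., 2010). In the proximal formulation (Miao et al., 2018; Shi et al., 2021), the control units are proxies for an unmeasured confounder $U_t$. They are divided into donors $W_t$ and supplemental proxies $Z_t$. An *outcome bridge* is a function of the donors with the same conditional mean given $U_t$ as the untreated outcome. It remains valid when the distribution of $U_t$ moves, but it may be misspecified or may not exist.

Building on Cui et al. (2024), Qiu et al. (2022) added a *treatment bridge*: a weight $q(Z_t)$ that carries the pre-treatment distribution of the confounder to its post-treatment distribution. Their estimator is root-$n$ consistent if either bridge is correctly modeled.

The weighting route needs stability over time. Their Condition 4 gives $U_t$ the same distribution in every post-treatment period. Their Appendix S3 drops this condition, but requires the time-averaged bridge to belong to the working model, and an average of log-linear weights is generally not log-linear. A saturated model would contain the average. For discrete proxies, however, their uniqueness condition would then require $W$ to take at least as many values as $Z$. Their Remark 1 raises the possibility of time-varying bridges, suggests that smoothness may be needed, and leaves the matter open.

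### 1.2 Our contribution

We let a log-linear treatment bridge stay fixed for $m$ periods at a time, with no smoothness between blocks, and ask how small $m$ can be. Periods are independent and block boundaries are known throughout.

1. **Logarithmic blocks suffice.** For bounded supplemental proxies, discrete or continuous, and under a regular identification condition, one doubly robust estimator attains the root-$n$ rate once $m\ge C\log n$ (Theorem 2).
2. **There are only two cases for discrete proxies.** With finitely many proxy values and integer-valued $Z$, each law has a critical length $m^*\le\infty$. Our estimator is root-$n$ consistent for $m\ge m^*$. For $m<m^*$, every estimator has worst-case error at least of order $n^{-1/2}+e^{-Cm}$ (Theorem 3). Under the identification condition, the required length is therefore either bounded or of exact order $\log n$.
3. **The critical length can be computed generically.** For almost every law on a grid, we determine when $m^*$ is finite, apart from three small grids, and give a formula when $d=1$. If $Z$ takes $N$ values, a block of $m$ periods reduces the number of donor values needed from $N$ to order $N^{1/m}$ (Theorem 1).

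The block coefficients are incidental parameters, and the closest earlier work concerns average effects in nonlinear panels. Chernozhukov et al. (2013) and Davezies et al. (2021) obtained identified sets that shrink exponentially with panel length, the latter through polynomial approximation in the logit model. Bonhomme (2012) and Dhaene and Weidner (2023) studied exact and approximate removal of individual effects from a specified likelihood. Exponentially small bias is thus familiar. Here the likelihood of a block and the target function must both be learned from pre-treatment data, and the estimator must survive failure of the weighting model. To our knowledge, the dichotomy and the values of $m^*$ are also new.

Other responses to proxies with too few values include partial identification (Ghassami et al., 2023) and array decompositions, reviewed by Guo et al. (2025). The latter use mutual conditional independence of both proxies and the outcome, which we do not assume.

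## 2 Problem setup

There are $T_0$ pre-treatment periods, followed by $n=mK$ post-treatment periods divided into $K$ consecutive blocks of length $m$. We observe $W_t$, $Z_t\in\mathbb R^d$ and $Y_t$, where $Y_t=Y_t(0)$ for $t\le T_0$ and $Y_t=Y_t(1)$ afterwards. The estimand is the time-averaged treatment effect for the treated unit (ATT),
$$\phi^*=\frac1n\sum_{t>T_0}E\{Y_t(1)-Y_t(0)\}.$$

**Condition 1.**

- (a) Periods are independent, $Z_t$ is bounded, and $|Y_t(0)|,|Y_t(1)|\le1$.
- (b) Pre-treatment periods are copies of $(U,Z,W,Y)\sim P$, with $Z\perp(W,Y)\mid U$.
- (c) The law of $(W_t,Y_t(0))$ given $U_t$ does not depend on $t$, and the law of $U_t$ is dominated by that of $U$.

As in Qiu et al. (2022), treatment may affect $Z_t$, so its post-treatment law is unrestricted.

The analyst fits an outcome bridge $\hat h$ to the pre-treatment data. We assume throughout that $\|\hat h-h_\infty\|_\infty=O_p(T_0^{-1/2})$ for some bounded function $h_\infty$, which need not be a bridge. Two-stage least squares with bounded features has this property under the usual rank condition.

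Asymptotic statements fix $P$ and let $n\to\infty$ with $n=O(T_0)$. The block length and the post-treatment laws may change with $n$. Positive constants $c,C$ may depend on $P$ and the working models, but not on $m$, $K$, $T_0$ or the post-treatment laws.

## 3 Review of the two bridge models

Double robustness means that only one of the next two conditions has to hold.

**Condition 2.** $E\{h_\infty(W)\mid U\}=E(Y\mid U)$.

Let $\mathcal B\subset\mathbb R^d$ be a known compact box with nonempty interior, and put
$$q_\beta(z)=\exp(\beta^\top z)\big/E\exp(\beta^\top Z).$$

**Condition 3.** For each block $b$ there is $\beta^{(b)}\in\mathcal B$ such that, for every $t$ in that block,
$$\frac{dP_{U_t}}{dP_U}(u)=E\{q_{\beta^{(b)}}(Z)\mid U=u\}.$$

With $K=1$ this is the stationary log-linear model of Qiu et al. (2022). With $m=1$ it imposes no stability at all. Conditioning on $U$, as in their Theorem 1, shows that under Conditions 1 and 3,
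$$E f\{W_t,Y_t(0)\}=E\{q_{\beta^{(b)}}(Z)f(W,Y)\}\tag{1}$$
for bounded $f$ and $t$ in block $b$. The counterfactual mean in that block is therefore $\psi(\beta^{(b)})$, where
$$\psi(\beta)=E\{q_\beta(Z)Y\}.$$
The pre-treatment data identify the function $\psi$. The difficulty is that each $\beta^{(b)}$ is seen through only $m$ donor observations.

## 4 Identification of the ATT with multi-period bridges

Write $E_\beta$ for expectation when donor observations are drawn independently from the law in (1) with coefficient $\beta$. An *$\ell$-period bridge* is a bounded function $H$ such that
$$E_\beta H(W_1,\dots,W_\ell)=\psi(\beta)\qquad\text{for all }\beta\in\mathcal B.$$
The *critical length* $m^*$ is the least $\ell\ge1$ for which one exists, with $m^*=\infty$ if none does. It is the degree of $\psi$ in the sense of Halmos (1946), restricted to bounded estimators. If $m\ge m^*$, averaging $H$ over blocks identifies the ATT without estimating any $\beta^{(b)}$.

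Our sharp results concern discrete proxies.

**Condition 4.** $Z$ takes values in $\{0,\dots,k\}^d$ for an integer $k\ge1$, and $W$ takes values in $\{1,\dots,J\}$.

Any finite subset of $\mathbb Z^d$ can be translated into such a grid. With $x_i=e^{\beta_i}$ and $x^z=\prod_i x_i^{z_i}$, define the polynomials
$$F_j(x)=E\{x^Z\mathbb 1(W=j)\},\qquad M=\sum_jF_j,\qquad G(x)=E(x^ZY).$$
The donor probabilities are $p_j=F_j/M$, and $\psi=G/M$. Let $\mathcal A_\ell$ be the space of functions on $\mathcal B$ that are polynomials of degree at most $\ell$ in $p_1,\dots,p_J$. Since $\sum_jp_j=1$, these are exactly the expectations of functions of $\ell$ donor observations. Hence
$$m^*\le\ell\iff\psi\in\mathcal A_\ell.\tag{2}$$

**Example 1.** Let $Z=U\in\{0,1,2\}$, $W\mid U\sim\mathrm{Bernoulli}(U/2)$ and $Y=\mathbb 1(U=2)$. No outcome bridge exists, because $E\{h(W)\mid U\}$ is always affine in $U$.

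- If $U\sim\mathrm{Binomial}(2,1/2)$, then $\psi=(E_\beta W)^2$. Thus $W_1W_2$ is a bridge and $m^*=2$.
- If $U$ is uniform, then $E_\beta W=(x/2+x^2)/(1+x+x^2)$ and $\psi=x^2/(1+x+x^2)$. A polynomial identity between them would extend to $x=0$ and $x=-1/2$. The first function vanishes at both points, while the second equals $0$ and $1/3$. Thus $m^*=\infty$.

**Example 2.** Finite critical lengths also occur with continuous proxies. Let $(Z,W)$ be standard bivariate normal with correlation $\rho\ne0$, let $g(z)=E(Y\mid Z=z)$, and let $\xi$ be standard normal. Then $\psi(\beta)=Eg(\beta+\xi)$, and the donors have law $N(\rho\beta,1)$. If $\ell\rho^2\ge1$, Gaussian smoothing (Kolmogorov, 1950) gives the bridge
$$H(w_1,\dots,w_\ell)=Eg\big[\bar w/\rho+\{1-1/(\ell\rho^2)\}^{1/2}\xi\big].$$
This example is only illustrative, since our theorems require bounded $Z$.

**Theorem 1 (The generic critical length).** *Suppose Condition 4 holds and $Y$ is binary, and let $N=(k+1)^d$. The following hold for Lebesgue-almost every law of $(Z,W,Y)$.*

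1. *If $kd\ge3$, then $m^*<\infty$ if and only if $J\ge2d+2$.*
2. *For every $m$, we have $m^*>m$ if $J<N^{1/m}$, and $m^*\le m$ if $J\ge C_{m,d}N^{1/m}$. The constant $C_{m,d}$ depends only on $m$ and $d$.*
3. *If $d=1$ and $J\ge4$, then*
$$m^*=\min\Big\{m\ge1:\binom{m+J-1}{m}\ge mk+1\Big\}.$$

Every law of $(Z,W,Y)$ is compatible with Condition 1(b), for example by taking $U=Z$. For a scalar count $Z\in\{0,\dots,100\}$, the theorem gives:

| Donor values $J$ | 101 | 20 | 12 | 4 | 3 |
|---|---|---|---|---|---|
| Critical length $m^*$ | 1 | 2 | 3 | 22 | $\infty$ |

The last entry is not explained by counting equations, since the inequality in part 3 eventually holds for $J=3$ as well. The obstruction is a pair of possibly complex values of $x$ with the same donor probabilities. As in Example 1, these values need not correspond to any actual distribution.

## 5 Doubly robust estimation of the ATT

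This section does not require Condition 4 unless stated. Let $X_t\in\{1,\dots,J\}$ be a fixed, possibly randomized, summary of $W_t$, with null levels removed. Under Condition 4 take $X_t=W_t$. Define
$$p_j(\beta)=E\{q_\beta(Z)\mathbb 1(X=j)\},\qquad r(\beta)=E[q_\beta(Z)\{Y-h_\infty(W)\}].$$

**Condition 5.** The map $\beta\mapsto p(\beta)$ is one-to-one on $\mathcal B$, and its Jacobian has rank $d$ throughout $\mathcal B$.

This asks that a very long block would identify its coefficient regularly. It accommodates continuous donors. Suppose that the moments $E\{q_\beta(Z)g(W)\}$ have these two properties for some $g$ with values in $[0,1]^s$. Then Condition 5 holds if we set $X=j$ with probability $g_j(W)/s$, and $X=s+1$ otherwise.

Let $\hat p$ and $\hat r$ be the pre-treatment sample versions of $p$ and $r$, using $\hat h$ and normalizing the weights to have sample mean one. Write $\hat E_\beta$ and $\widehat{\mathrm{sd}}_\beta$ for the mean and standard deviation under $m$ independent draws from $\hat p(\beta)$. Let $\|\cdot\|_{\mathcal B}$ be the supremum norm on $\mathcal B$, and put $\hat s=\|\hat r\|_{\mathcal B}+n^{-1/2}$. Choose $\hat H:\{1,\dots,J\}^m\to\mathbb R$ to minimize the convex, coercive criterion
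$$L(H)=\sup_{\beta\in\mathcal B}|\hat E_\beta H-\hat r(\beta)|+\frac{\sup_{\beta\in\mathcal B}\widehat{\mathrm{sd}}_\beta(H)}{\sqrt K}+\frac{\|H\|_\infty}{\hat s\sqrt n}.$$
With $\mathbf X_b$ denoting the summaries in block $b$, the estimator is
$$\hat\phi=\frac1n\sum_{t>T_0}\{Y_t-\hat h(W_t)\}-\frac1K\sum_{b=1}^K\hat H(\mathbf X_b).$$

The first two terms of $L$ balance worst-case bias and standard error, as in Polyanskiy and Wu (2019). The third provides double robustness. When the outcome model is correct, it makes the correction uniformly small, even at donor distributions outside the weighting model.

**Theorem 2 (Upper bounds).** *Suppose Condition 1 holds. Uniformly over the permitted post-treatment laws:*

1. *under Condition 2, $\hat\phi-\phi^*=O_p(n^{-1/2})$ for every $m$;*
2. *under Conditions 3 and 5, $\hat\phi-\phi^*=O_p(n^{-1/2}+e^{-cm})$;*
3. *under Conditions 3 and 4, $\hat\phi-\phi^*=O_p(n^{-1/2})$ whenever $m\ge m^*$.*

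The estimator does not use $m^*$ or knowledge of which model is correct. The theorem also permits $n/T_0\to0$, a regime in which the simulations of Qiu et al. (2022, Appendix S7.4) suggested a loss of double robustness for their estimator.

## 6 A lower bound

**Theorem 3.** *Fix a pre-treatment law satisfying Conditions 1 and 4. There are $c,C>0$ such that, for all $1\le m<m^*$, all $K$ and $T_0$, and every estimator $\tilde\phi$,*
$$\sup\ \mathrm{pr}\big\{|\tilde\phi-\phi^*|\ge c(n^{-1/2}+e^{-Cm})\big\}\ge\tfrac14.$$
*The supremum is over post-treatment laws satisfying Conditions 1 and 3. The estimator may depend on $P$.*

Theorems 2 and 3 give the dichotomy.

**Corollary 1.** *Fix a pre-treatment law satisfying Conditions 1, 4 and 5. Consider estimation uniformly over post-treatment laws satisfying Conditions 1 and 3.*

- *If $m^*<\infty$, root-$n$ estimation is possible for $m\ge m^*$, and consistent estimation is impossible for $m<m^*$.*
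- *If $m^*=\infty$, there are $0<c_1<C_1$ such that root-$n$ estimation is possible for $m\ge C_1\log n$ and impossible for $m\le c_1\log n$.*

*The doubly robust estimator $\hat\phi$ attains both positive results.*

**Remark 1.** Both laws in Example 1 satisfy Condition 5, because the derivative of $E_\beta W$ is half the tilted variance of $U$. More generally, for $J\ge d+1$ the Jacobian $\mathrm{cov}\{\mathbb 1(W=j),Z\}$ at $\beta=0$ has rank $d$ for almost every law. Condition 5 then holds on small boxes around zero. On such boxes, and for $kd\ge3$, the logarithmic case is generic when $d+1\le J\le2d+1$.

**Remark 2.** The logarithm cannot be removed for continuous proxies either. Add small, bounded, independent noise to $Z$ and $W$ in the second case of Example 1. This leaves $E\{q_\beta(Z)\mid U\}$ unchanged. An estimator could have added the noise itself, so the lower bound persists.

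## 7 Discussion

In the model studied here, weighting needs the confounder distribution to be stable for at most logarithmically many periods. With sufficiently varied discrete donors, two periods can be enough, even when no outcome bridge exists.

The upper bounds use independence and known block boundaries, and their constants are not uniform in $P$. We do not treat mixing data, confidence intervals or finite-sample performance. The two exponential bounds match only up to the constant in the exponent. The lower bound allows time-varying effects and allows treatment to affect $Z_t$, so restricting either could change the answer.

# Supplementary Materials

## S1 Proof of Theorem 1

We use three published results.

- **(A)** A smooth complex projective variety of dimension $d$ can be embedded by linear projection in a projective space of dimension at most $2d+1$ (Shafarevich, 2013, Chapter 2, Section 5.4).
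- **(B)** For a closed subvariety $\mathcal X$ of projective space, forms of degree $\ell$ restrict onto $H^0(\mathcal X,\mathcal O(\ell))$ for all large $\ell$. This follows from Serre vanishing (Hartshorne, 1977, Theorem III.5.2).
- **(C)** If $4\le J\le k+1$, the $\ell$-fold products of $J$ general univariate polynomials of degree $k$ span a space of dimension $\min\{\binom{\ell+J-1}{\ell},\ell k+1\}$. This is the maximal rank theorem for general rational curves (Hirschowitz, 1981; Ballico and Ellia, 1987; see Larson, 2017, for all genera).

**Reduction.** Let $R_\ell$ be the complex polynomials of degree at most $\ell k$ in each variable. Let $V\subset R_1$ be the span of $F_1,\dots,F_J$, and let $V^\ell$ be the span of their $\ell$-fold products. By (2), $m^*\le\ell$ exactly when $GM^{\ell-1}\in V^\ell$. For real polynomials, this membership is the same over $\mathbb R$ and $\mathbb C$.

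Given the law of $(Z,W)$, membership is a linear condition on $G$. Under Lebesgue measure on the laws, the coefficients $\mathrm{pr}(Z=z,Y=1)$ of $G$ have a conditional density. Hence, almost everywhere and for all $\ell$,
$$m^*\le\ell\iff R_1M^{\ell-1}\subset V^\ell.\tag{S1}$$

The coefficients of $(F_j)$ are the cell probabilities of $(Z,W)$, and common rescaling does not affect the inclusion. It therefore suffices to decide the inclusion on a nonempty Zariski-open set of complex tuples $(F_j)\in R_1^J$. In particular, $V^\ell=R_\ell$ implies the inclusion and is an open rank condition. One tuple with $V^\ell=R_\ell$ thus proves that $m^*\le\ell$ almost everywhere.

**Part 1.** The space $R_1$ embeds the smooth variety $\mathcal X=(\mathbb P^1)^d$, and $H^0(\mathcal X,\mathcal O(\ell))=R_\ell$. By (A), a subspace $V$ of dimension at most $2d+2$ also embeds $\mathcal X$. By (B), $V^\ell=R_\ell$ for some $\ell$. This proves sufficiency.

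Now let $J\le2d+1$. Consider the tuples for which there are complex $x\ne x'$ and $\lambda$ with
$$F_j(x')=\lambda F_j(x)\quad(1\le j\le J),\qquad M(x)M(x')\ne0.\tag{S2}$$
For these tuples $p(x)=p(x')$. The inclusion in (S1) would make $1/M$ and every $x_i/M$ polynomials in $p$, forcing $x=x'$. So the inclusion fails for every $\ell$.

By Chevalley's theorem these tuples form a constructible set. It contains a nonempty Zariski-open set if it contains a nonempty Euclidean-open set, which we now show.

The polynomial $\prod_i x_i^{z_i}(1-x_i)^{k-z_i}$ vanishes to order $\sum_i z_i$ at $\mathbf 0$ and to order $kd-\sum_i z_i$ at $\mathbf 1$. As $kd\ge3$, those with $\sum_i z_i\le1$ have zero value and gradient at $\mathbf 1$, and they span all values and gradients at $\mathbf 0$. By symmetry, we can prescribe values and gradients of an element of $R_1$ at both points independently.

Set $F_j(\mathbf 0)=F_j(\mathbf 1)=1$. Choose the gradients so that the $J$ vectors
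$$\big(-\nabla F_j(\mathbf 0),\ \nabla F_j(\mathbf 1),\ -1\big)\in\mathbb C^{2d+1}$$
are linearly independent. They are the rows of the Jacobian of the equations in (S2) at $(x,x',\lambda)=(\mathbf 0,\mathbf 1,1)$. The implicit function theorem solves (S2) for all nearby tuples, proving necessity.

**Part 2.** The inclusion in (S1) requires $N\le\dim V^m\le J^m$.

For the converse, we find $S\subset\{0,\dots,k\}$ with $|S|\le C_mk^{1/m}$ whose $m$-fold sums cover $\{0,\dots,mk\}$. The monomials $x^z$, $z\in S^d$, then give $V^m=R_m$.

If $k<4$, take the whole set. Otherwise let $a=\lfloor(k/4)^{1/m}\rfloor$ and $s=a^m$, so that $4\le k/s\le4\cdot2^m$. Put
$$S_0=\{js+ea^i:\ j\ge0,\ 0\le e<a,\ 0\le i<m\}\cap[0,k],\qquad S=S_0\cup(k-S_0),$$
where $j,e,i$ are integers. Then $|S|\le2ma(k/s+1)$.

Write an integer $0\le v\le mk/2$ as $js+\sum_{i<m}e_ia^i$ with $0\le e_i<a$. Split $j=\sum_{i<m}j_i$ with $0\le j_i\le\lceil j/m\rceil$. Each $j_is+e_ia^i$ is at most $k/2+2s\le k$, so it lies in $S_0$. Reflection covers $v\ge mk/2$.

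**Part 3.** If $J\ge k+1$, then generically $V=R_1$, and both sides equal one. Otherwise (C) shows that, generically, $V^m=R_m$ exactly when the displayed inequality holds. It remains to prove that the inclusion in (S1) generically fails when $V^m\ne R_m$.

A general $V$ contains coprime polynomials $f,g$ of degree $k$. For $\ell\ge1$, the map $(u,v)\mapsto fu+gv$ on $R_\ell\times R_\ell$ has kernel $\{(gw,-fw):w\in R_{\ell-1}\}$. Counting dimensions shows that its image is $R_{\ell+1}$. Thus products from $R_1$ and $V^{m-1}$ span $R_m$.

By polarization, the powers $M^{m-1}$ with $0\ne M\in V$ span $V^{m-1}$. If $V^m\ne R_m$, some such $M$ therefore has $R_1M^{m-1}\not\subset V^m$. Choose a basis $(F_j)$ of $V$ whose sum is $M$. On the open set where $\dim V^m$ is maximal, the condition
$$\dim(V^m+R_1M^{m-1})>\dim V^m$$
is Zariski-open, and we have shown that it is nonempty. ∎

## S2 Proof of Theorem 2

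We first construct a competitor for $\hat H$. The construction uses Taylor expansion with independent subsamples, as in Koltchinskii and Li (2023), with the order of the expansion proportional to $m$.

**Lemma S1.** *Under Conditions 1 and 5, for every $m$ there is $H_0:\{1,\dots,J\}^m\to\mathbb R$ such that, for all $\beta\in\mathcal B$,*
$$\|H_0\|_\infty\le C,\qquad|E_\beta H_0-r(\beta)|\le\eta_m,\qquad E_\beta\{H_0-r(\beta)\}^4\le Cm^{-2},\tag{S3}$$
*with $\eta_m=Ce^{-cm}$.*

*Proof.* The functions $p$ and $r$ are real analytic. By Condition 5 and compactness, $p$ embeds a neighborhood of $\mathcal B$ in $\mathbb R^J$. Composing $r\circ p^{-1}$ with the analytic projection of a tubular neighborhood gives $r=\Phi\circ p$, where $\Phi$ is real analytic near $p(\mathcal B)$.

Cauchy's estimates give a constant $D$ with the following property. For $\mu\in p(\mathcal B)$ and $|v|\le1/(2D)$,
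$$\Phi(\mu+v)=\sum_{j\ge0}\Phi_j^\mu[v,\dots,v],\qquad|\Phi_j^\mu[v_1,\dots,v_j]|\le C_0D^j\prod_i|v_i|,$$
where $\Phi_j^\mu$ is $j$-linear.

Represent each observation by its indicator vector. Let $\mu$ be a point of $p(\mathcal B)$ nearest to the mean of the first $\lceil m/2\rceil$ observations, and put $\Delta=|\mu-p(\beta)|$. This distance is at most twice the error of that mean. Hence $E_\beta\Delta^4\le Cm^{-2}$, and the event $\mathcal E=\{\Delta\le1/(8D)\}$ fails with probability at most $Ce^{-cm}$.

Fix a small $\epsilon\in(0,1/2)$. For each $1\le j\le\epsilon m$, form $j$ disjoint groups of size $\lfloor m/(2j)\rfloor$ from the remaining observations. Let $v_{j1},\dots,v_{jj}$ be the group means minus $\mu$, and set
$$\tilde H=\Phi(\mu)+\sum_{1\le j\le\epsilon m}\Phi_j^\mu[v_{j1},\dots,v_{jj}].$$

Condition on the first half of the sample and suppose that $\mathcal E$ holds. For each $j$, the vectors $v_{ji}$ are independent with mean $p(\beta)-\mu$. For $\epsilon$ small enough,
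$$\|v_{ji}\|_{L^4}\le\Delta+C\sqrt{j/m}\le1/(4D).$$
The conditional mean of $\tilde H$ is the truncated Taylor series, so its bias is at most $C8^{-\epsilon m}$. By Minkowski's inequality,
$$\|\tilde H-r(\beta)\|_{L^4}\le C\Delta+C\sum_{j\ge1}4^{-(j-1)}\big(\Delta+\sqrt{j/m}\big)\le C(\Delta+m^{-1/2}).$$

The average $j^{-1}\sum_i|v_{ji}|$ has conditional mean at most $1/(4D)$, and it changes by at most $C/m$ when one observation changes. By McDiarmid's inequality and a union bound, all these averages are at most $1/(2D)$, except with probability $Ce^{-cm}$. When they are, the arithmetic–geometric mean inequality gives $|\tilde H|\le2C_0$.

Let $H_0$ be $\tilde H$ truncated to $[-2C_0,2C_0]$. Since $|r|\le C_0$, truncation does not increase the distance to $r(\beta)$. On $\mathcal E$, Cauchy–Schwarz shows that it changes the conditional mean by at most $Ce^{-cm}$. The complement of $\mathcal E$ contributes at most $Ce^{-cm}$ to the bias and fourth moment, because $H_0$ is bounded. ∎

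*Proof of the theorem.* Bounded classes that are Lipschitz in a compact Euclidean parameter are Donsker (van der Vaart, 1998, Example 19.7). Together with the assumption on $\hat h$, this gives
$$\|\hat p-p\|_{\mathcal B}+\|\hat r-r\|_{\mathcal B}=O_p(n^{-1/2}).\tag{S4}$$
By independence and boundedness,
$$\hat\phi-\phi^*=\frac1n\sum_{t>T_0}E\{Y_t(0)-h_\infty(W_t)\}-\frac1K\sum_b\hat H(\mathbf X_b)+O_p(n^{-1/2}).\tag{S5}$$
The first term is zero under Condition 2. Under Condition 3 it equals $K^{-1}\sum_br(\beta^{(b)})$, by (1).

**Case $r\equiv0$ on $\mathcal B$.** Condition 2 implies this case, by conditioning on $U$. Here $\hat s=O_p(n^{-1/2})$ and $L(\hat H)\le L(0)\le\hat s$. Therefore
$$\|\hat H\|_\infty\le\sqrt n\,\hat s^2=O_p(n^{-1/2}).$$
Equation (S5) proves part 1, and parts 2 and 3 in this case.

**Case $r\not\equiv0$.** Now $1/\hat s=O_p(1)$. For part 2, take $H_0$ from Lemma S1. For part 3, let $H^*$ be an $m^*$-period bridge, and average $H^*(w_1,\dots,w_{m^*})-h_\infty(w_1)$ over $\lfloor m/m^*\rfloor$ disjoint groups. The resulting $H_0$ satisfies (S3) with $\eta_m=0$.

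Let $\Gamma/n$ be the largest chi-squared divergence between $p(\beta)$ and $\hat p(\beta)$, over both directions and all $\beta\in\mathcal B$. The $p_j$ are bounded away from zero, so $\Gamma=O_p(1)$ by (S4). For products of $\ell\le n$ such laws, the likelihood ratio in either direction has second moment at most $e^\Gamma$, and variance at most
$$(1+\Gamma/n)^\ell-1\le(\ell/n)e^\Gamma.$$
Cauchy–Schwarz and (S3) give
$$|\hat E_\beta H_0-E_\beta H_0|\le Ce^{\Gamma/2}n^{-1/2},\qquad\widehat{\mathrm{sd}}_\beta(H_0)\le Ce^{\Gamma/4}m^{-1/2}.$$
Consequently $L(\hat H)\le L(H_0)\le\eta_m+O_p(n^{-1/2})$.

Condition on the pre-treatment data, and put
$$\Xi=K^{-1}\sum_b\{\hat H(\mathbf X_b)-\hat r(\beta^{(b)})\}.$$
If the blocks were drawn from the estimated laws $\hat p(\beta^{(b)})$, the root mean square of $\Xi$ would be at most $L(\hat H)$. Apply Cauchy–Schwarz with the likelihood ratio of all $n$ observations. Under the true laws,
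$$E(|\Xi|\mid\text{pre-treatment data})\le e^{\Gamma/2}L(\hat H).$$
Combining this with (S4) and (S5) proves parts 2 and 3. None of these bounds depends on the post-treatment laws. ∎

## S3 Proof of Theorem 3

Let $\delta_m=\inf_{f\in\mathcal A_m}\|\psi-f\|_{\mathcal B}$. The main step shows that, when no bridge exists, approximate bridges cannot improve faster than exponentially. It is a quantitative version of the subalgebra membership test of Shannon and Sweedler (1988).

**Lemma S2.** *Under Condition 4, there is $C$ such that $\delta_m\ge e^{-Cm}$ for all $1\le m<m^*$.*

*Proof.* Each $\mathcal A_m$ is finite-dimensional, so $\delta_m>0$ for $m<m^*$. This settles the case $m^*<\infty$. Suppose that $m^*=\infty$.

In $\mathbb R[x_1,\dots,x_d,u,y_1,\dots,y_J]$, let $I$ be the ideal generated by $uM-1$ and the polynomials $y_j-uF_j$. It is the kernel of the substitution $u=1/M$, $y_j=p_j$. Take a monic Gröbner basis for a lexicographic order in which the $y_j$ are the smallest variables, and let $\mathrm{NF}$ denote the remainder on division by this basis.

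The map $\mathrm{NF}$ is linear and depends only on the class modulo $I$. It maps $\mathbb R[y]$ into itself, because a basis element whose leading monomial involves only $y$ lies in $\mathbb R[y]$. Since $\psi$ is not a polynomial in $p$, we have $\mathrm{NF}(uG)\notin\mathbb R[y]$. Fix a monomial $\tau\notin\mathbb R[y]$ whose coefficient in $\mathrm{NF}(uG)$ is $a\ne0$.

We next bound the growth of $\mathrm{NF}$. Write $\|\cdot\|_1$ for the sum of absolute coefficients. Weight the variables, from smallest to largest, by successive powers of an integer exceeding every degree in the basis. Each leading monomial is then strictly heavier than the other monomials of its basis element.

Let $C_0\ge1$ bound the norms of the basis elements. A monomial of weight $w$ is either its own remainder, or is congruent to a combination of monomials of weight at most $w-1$ with total absolute coefficient at most $C_0$. By induction, its remainder has norm at most $C_0^w$.

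Take $f\in\mathcal A_m$, written as $f=f_0(p)$ with $\deg f_0\le m$. Then $Q=M^m(\psi-f)$ is a polynomial of degree at most $km$ in each $x_i$, and
$$u^mQ\equiv uG-f_0(y)\pmod I.$$
The coefficient of $\tau$ in $\mathrm{NF}(u^mQ)$ is therefore $a$. Every monomial of $u^mQ$ has weight at most $Cm$, so
$$|a|\le e^{Cm}\|Q\|_1.\tag{S6}$$

Finally, we bound the coefficients of $Q$ by its values. For $s+1$ equally spaced nodes spanning an interval of length $\lambda$ inside $[0,R]$, the norms of the Lagrange basis polynomials sum to at most
$$\sum_{i=0}^s\frac{(1+R)^s(s/\lambda)^s}{i!\,(s-i)!}\le\{2e(1+R)/\lambda\}^s.$$
Apply this with $s=km$ in each coordinate of the box $\{x:\beta\in\mathcal B\}$. Since $M$ is bounded there, $\|Q\|_1\le e^{Cm}\|\psi-f\|_{\mathcal B}$. Together with (S6), this proves the lemma after enlarging $C$. ∎

*Proof of the theorem.* In all the laws below, set the post-treatment $Z_t$ equal to a constant.

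First fix the block coefficients, and let the $Y_t(1)$ be independent of everything else and Bernoulli with mean $1/2\pm cn^{-1/2}$. For small $c$, Le Cam's two-point argument gives error at least $cn^{-1/2}$ with probability at least $1/4$ under one of the two laws.

For the exponential term we use the duality between approximation and moment matching (Lepski et al., 1999). By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $\mathcal B$ of total variation one that annihilates $\mathcal A_m$ and has $\int\psi\,d\nu=\delta_m$. Since $1\in\mathcal A_m$, we can write $\nu=(\nu_1-\nu_0)/2$ for probability measures $\nu_0$ and $\nu_1$.

Under prior $i$, draw the $\beta^{(b)}$ independently from $\nu_i$, generate the blocks according to Conditions 1 and 3, and set $Y_t(1)=0$. The probability of any donor sequence in a block belongs to $\mathcal A_m$. Hence the two priors give exactly the same distribution of observed data.

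Here $\phi^*=-K^{-1}\sum_b\psi(\beta^{(b)})$. Its prior means $a_0,a_1$ differ by $2\delta_m$, and its prior variances are at most $1/K$. The events $\{|\tilde\phi-a_i|<\delta_m\}$ are disjoint, so one of them has probability at most $1/2$.

Suppose that $K\delta_m^2\ge16$. Under the corresponding prior, Chebyshev's inequality gives $|\phi^*-a_i|\le\delta_m/2$ with probability at least $3/4$. Thus $|\tilde\phi-\phi^*|\ge\delta_m/2$ with probability at least $1/4$. The supremum over fixed coefficient sequences is at least this large, and Lemma S2 gives the exponential bound.

If instead $K\delta_m^2<16$, Lemma S2 gives $e^{-Cm}<4\sqrt{m/n}$. Then $e^{-(C+1)m}\le4n^{-1/2}$, and the two-point bound already covers both terms. Taking the larger of the two bounds and adjusting the constants completes the proof. ∎
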